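\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bP}{\bar{\mathbb P}}
\newcommand{\bE}{\bar{\mathbb E}}
\newcommand{\RR}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U_{ad}}
\newcommand{\va}{\varepsilon}
\newcommand{\tN}{\widetilde N}
\DeclareMathOperator{\arsinh}{arsinh}

\title{A short proof of a corrected maximum principle for partially observed stochastic control systems with delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a corrected form of the maximum principle of Zhang, Li and Xiong. The setting is a partially observed jump diffusion with delay, with a convex control domain, Lipschitz $C^1$ coefficients, a bounded observation function and costs of linear growth. We divide the likelihood of a competing control by that of the optimal one. One mean-square Gronwall estimate and one use of It\^o's product rule then suffice, without variational equations or higher-moment estimates.

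The original statement is false as written, and we prove it with three amendments. A term due to the correlated noise is restored to the adjoint equation, the drift under the reference measure is assumed Lipschitz, and the costs are assumed to have continuous derivatives of linear growth. Three examples show that none of these amendments can be omitted.

\medskip\noindent
{\bf Keywords:} partial observation, delay, stochastic maximum principle, likelihood ratio.
\end{abstract}

\section{Introduction}

The subject of this paper is the first-order optimality condition for a delayed stochastic system whose controller sees only a noisy observation of the state. Without delay, such conditions have a long history. Bensoussan \cite{Ben} gave a systematic account, Tang \cite{Tang} proved a maximum principle with correlated state and observation noises, and Wang et al.\ \cite{WWX} treated forward-backward systems. For delayed systems under full information, Peng and Yang \cite{PY} introduced anticipated backward stochastic differential equations (BSDEs) as duals of delay equations. Chen and Wu \cite{CW} used them to derive a maximum principle, and {\O}ksendal et al.\ \cite{OSZ} allowed jumps.

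Zhang et al.\ \cite{ZLX} combined partial observation, delay and jumps. Their proof constructs variational equations for the state and the likelihood, and shows that the difference quotients converge to their solutions. It rests on four lemmas, with moments up to order eight. Recent work on related partially observed models, such as Qian et al.\ \cite{QYCZ} and Xiong and Yang \cite{XY}, also proceeds through variational equations.

The simplest earlier method we know, and the closest to ours, is that of Tang and Meng \cite{TM}, Meng et al.\ \cite{MST} and Meng \cite{Meng}. For systems without delay, they avoid variational equations by expressing the difference of two costs through the Hamiltonian. We borrow this idea. To control the remainders, they use fourth-moment maximal estimates for the states and their differences, moment bounds for the likelihoods, and an estimate for the difference of two likelihoods. These estimates are made under the reference measure, while the adjoint equations are posed under the optimal one. With jumps, \cite{Meng} also needs fourth-power integrability of the jump coefficient, which \cite{ZLX} does not assume. (These papers allow quadratic costs and mean-field or backward components, which we do not consider.)

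Here all those estimates are replaced by a single one. We work under the optimal measure and take as a second state variable the ratio $\rho$ of the competing likelihood to the optimal likelihood. It satisfies $d\rho=\rho k\,dW$, where $k$ is the difference of the two observation drifts. The product $\rho k$ is not globally Lipschitz. However, $k$ is bounded and the optimal trajectory has $\rho=1$ and $k=0$, so
\[
|\rho k|\le |k|+K|\rho-1|
\]
is a Lipschitz bound \emph{at that trajectory}. Nothing more is needed, and the whole proof takes place in $L^2$ of one measure. The first-order analogue of $\rho-1$ is the process $\Gamma$ of \cite{ZLX}; the gain comes from dividing before making any estimate.

We stress that Theorem 2.1 of \cite{ZLX} is false as written, so what we prove is a corrected statement. It keeps the state equation, the admissible controls and the form of the conclusion. The changes are listed in Remark \ref{changes}.

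Section 2 describes the model and states the theorem. Section 3 contains the proof. Section 4 gives three counterexamples that explain the corrections; they are not used in the proof. The letter $K$ stands for a finite constant, not always the same one, that never depends on the perturbation parameter $\va$.

\section{The model}

Let $(\Omega,\cF,\cF_t,\PP)$ satisfy the usual conditions and carry two real Brownian motions $B$, $Y$ and a Poisson random measure $N$, all independent. The marks of $N$ lie in a $\sigma$-finite measure space $(E,\mathcal E,\nu)$, and $\tN(d\zeta,dt)=N(d\zeta,dt)-\nu(d\zeta)dt$. We write $\langle\cdot,\cdot\rangle_\nu$ and $|\cdot|_\nu$ for the inner product and norm of $L^2(\nu)$. The observation is $Y$, and $\cG_t$ is its augmented filtration.

Fix a horizon $T$, a delay $\delta>0$ and a convex set $U\subseteq\RR$. The initial paths $\xi,\eta$ on $[-\delta,0]$ are $\cF_0$-measurable with bounded eighth moments. The set $\cU$ consists of the $U$-valued processes $v$ that equal $\eta$ on $[-\delta,0]$, are $\cG_t$-adapted on $(0,T]$, and satisfy $\EE\int_0^T|v(t)|^8dt<\infty$. We always use predictable versions of controls. With
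\[
X^v(t)=\big(x^v(t),x^v(t-\delta),v(t),v(t-\delta)\big),
\]
the state equals $\xi$ on $[-\delta,0]$ and solves
\begin{equation}\label{state}
\left\{\begin{aligned}
dx^v(t)&=b(t,X^v(t))dt+\sigma(t,X^v(t))dB(t)+\theta(t,X^v(t))dW^v(t)\\
&\quad+\int_E\gamma(t,X^v(t),\zeta)\tN(d\zeta,dt),\\
dW^v(t)&=dY(t)-h(t,x^v(t))dt.
\end{aligned}\right.
\end{equation}
In jump integrals, $x^v(t)$ is read as $x^v(t-)$. The likelihood is defined by
\[
dZ^v(t)=Z^v(t)h(t,x^v(t))dY(t),\qquad Z^v(0)=1,
\]
and $d\PP^v=Z^v(T)d\PP$. A control is optimal if it maximizes over $\cU$ the functional
\begin{equation}\label{J}
J(v)=\EE\Big[\int_0^TZ^v(t)\ell(t,X^v(t))dt+Z^v(T)\varphi(x^v(T))\Big].
\end{equation}
We write $z=(x,x',v,v')\in\RR^2\times U^2$ for the argument of the coefficients. As in \cite{ZLX}, $\ell$ does not depend on $x'$. All coefficients are measurable, and all bounds below are uniform in $t$.

\begin{hypothesis}\label{H1}
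The functions $b,\sigma,\theta,h$ and the $L^2(\nu)$-valued function $\gamma$ are continuously differentiable in $z$, with bounded derivatives and linear growth. The function $h$ is bounded.
\end{hypothesis}

\begin{hypothesis}\label{H2}
The functions $\ell$ and $\varphi$ have linear growth.
\end{hypothesis}

These are the hypotheses of \cite{ZLX}, less the second derivatives and the regularity in time, which we do not need. We add the following.

\begin{hypothesis}\label{H3}
{\rm (i)} The product $\theta h_x$ is bounded.
{\rm (ii)} The functions $\ell$ and $\varphi$ are continuously differentiable in $z$, and their derivatives have linear growth.
\end{hypothesis}

Given Hypothesis \ref{H1}, part (i) says exactly that the drift $b-\theta h$ under $\PP$ is Lipschitz, so (\ref{state}) has a unique strong solution. By Girsanov's theorem, $(B,W^v)$ is a Brownian motion under $\PP^v$, and $N$ keeps its compensator. Since $h$ is bounded, $\EE Z^v(T)^2\le K$. By the Cauchy--Schwarz inequality, the initial paths and all admissible controls are therefore square integrable under $\PP^v$. By linear growth so is $x^v$, and $J(v)$ is finite.

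Now fix $u\in\cU$. Write $x,X,W,\bP$ for $x^u,X^u,W^u,\PP^u$, and $\bE$ for expectation under $\bP$. A function shown with the argument $t$ alone is evaluated along $X(t)$; for example, $\theta(t)=\theta(t,X(t))$. The Hamiltonian is
\begin{equation}\label{H}
\begin{aligned}
\cH(t,z)={}&b(t,z)q(t)+\sigma(t,z)r(t)+\theta(t,z)\bar r(t)+\langle\gamma(t,z),\alpha(t)\rangle_\nu\\
&+\ell(t,z)+h(t,x)\big(\tilde Q(t)-\theta(t)q(t)\big).
\end{aligned}
\end{equation}
Its four partial derivatives at $z=X(t)$ are denoted by $\cH_x(t)$, $\cH_{x'}(t)$, $\cH_u(t)$, $\cH_{u'}(t)$, and are set to zero for $t>T$. The adjoint equations are
\begin{equation}\label{P}
\left\{\begin{aligned}
-dP(t)&=\ell(t)dt-Q(t)dB(t)-\tilde Q(t)dW(t)-\int_E\beta(t,\zeta)\tN(d\zeta,dt),\\
P(T)&=\varphi(x(T)),
\end{aligned}\right.
\end{equation}
and
\begin{equation}\label{q}
\left\{\begin{aligned}
-dq(t)&=\big(\cH_x(t)+\bE[\cH_{x'}(t+\delta)\,|\,\cF_t]\big)dt\\
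&\quad-r(t)dB(t)-\bar r(t)dW(t)-\int_E\alpha(t,\zeta)\tN(d\zeta,dt),\\
q(T)&=\varphi_x(x(T)).
\end{aligned}\right.
\end{equation}
A solution is required to have all its components in $L^2(dt\otimes\bP)$, with the norm $|\cdot|_\nu$ for $\alpha$ and $\beta$.

\begin{theorem}\label{main}
Let Hypotheses \ref{H1}--\ref{H3} hold. Let $u$ be optimal, and let the adjoint processes solve (\ref{P}) and (\ref{q}). For every $v\in\cU$ we have, $dt\otimes\bP$-almost everywhere,
\begin{equation}\label{smp}
\left\{\begin{aligned}
\bE\big[(\cH_u(t)+\cH_{u'}(t+\delta))(v(t)-u(t))\,\big|\,\cG_t\big]&\le0,&&0\le t\le T-\delta,\\
\bE\big[\cH_u(t)(v(t)-u(t))\,\big|\,\cG_t\big]&\le0,&&T-\delta<t\le T.
\end{aligned}\right.
\end{equation}
Almost everywhere on the set where $u(t)$ is interior to $U$,
\begin{equation}\label{smp1}
\left\{\begin{aligned}
\bE\big[\cH_u(t)+\cH_{u'}(t+\delta)\,\big|\,\cG_t\big]&=0,&&0\le t\le T-\delta,\\
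\bE\big[\cH_u(t)\,\big|\,\cG_t\big]&=0,&&T-\delta<t\le T.
\end{aligned}\right.
\end{equation}
\end{theorem}

\begin{remark}\label{changes}\rm
The theorem differs from \cite[Theorem 2.1]{ZLX} in three substantive ways.
\begin{enumerate}
\item The term $-\theta(t)q(t)$ in (\ref{H}) is missing from \cite{ZLX}. It is well known in the case without delay; see \cite{Tang} and \cite[(21)]{MST}. It contributes $-\theta h_xq$ to $\cH_x$, so the two adjoint equations agree when $\theta h_x=0$. Without it the theorem fails (Example 1).
\item Hypothesis \ref{H3}(i) is not stated in \cite{ZLX}, although the proof of Lemma 3.4 there treats $b-\theta h$ as Lipschitz. It holds whenever $\theta$ is bounded, as assumed in \cite{MST,Meng}. Without it the theorem fails for both forms of the adjoint equation (Example 2).
\item The derivatives of $\ell$ and $\varphi$ are used in \cite{ZLX}, but no assumption is made on them. Smoothness alone is not enough (Example 3), so we impose Hypothesis \ref{H3}(ii).
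\end{enumerate}
There are also two minor changes. We include the jump integral in (\ref{P}), which is needed for solvability in general; the equation in \cite{ZLX} is the case $\beta=0$. We also quantify over $v\in\cU$ rather than $v+u\in\cU$, to match the factor $v(t)-u(t)$.
\end{remark}

\begin{remark}\rm
As in \cite{ZLX}, the adjoint processes are part of the statement. They exist and are unique when $\cF_t$ is generated by $\cF_0,B,Y,N$. Indeed, the martingale representation property survives an equivalent change of measure \cite[Section III.5]{JS}. Thus every square-integrable $\bP$-martingale starting at zero is a sum of integrals against $B,W,\tN$, and this solves (\ref{P}). Equation (\ref{q}) is then solved backwards on intervals of length $\delta$. On each interval the anticipated term is known, and what remains is a linear BSDE with bounded coefficients and square-integrable data.
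\end{remark}

\section{Stochastic Maximum Principle}

We begin by writing the problem under $\bP$. For $v\in\cU$, put
\[
\rho^v=Z^v/Z^u,\qquad k(t,\cdot)=h(t,\cdot)-h(t).
\]
The random function $k$ is bounded and Lipschitz, and it vanishes at $x(t)$. Substituting $dY=dW+h(t)dt$ gives $dW^v=dW-k\,dt$ and $\rho^v=\exp(\int k\,dW-\frac12\int k^2dt)$. Hence, with all coefficients evaluated along $X^v$,
\begin{equation}\label{pair}
\left\{\begin{aligned}
dx^v&=(b-\theta k)dt+\sigma\,dB+\theta\,dW+\int_E\gamma\,\tN(d\zeta,dt),\\
d\rho^v&=\rho^vk\,dW,\qquad\rho^v(0)=1,\\
J(v)&=\bE\Big[\int_0^T\rho^v\ell\,dt+\rho^v(T)\varphi(x^v(T))\Big].
\end{aligned}\right.
\end{equation}

Fix $v\in\cU$, let $w=v-u$, and let $u^\va=u+\va w\in\cU$ for $0<\va\le1$. The symbol $\Delta$ denotes the value of a quantity under $u^\va$ minus its value under $u$. For $S^v=(X^v,\rho^v)$ we have $S^u=(X,1)$ and
\[
\Delta S(t)=\big(\Delta x(t),\Delta x(t-\delta),\va w(t),\va w(t-\delta),\Delta\rho(t)\big).
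\]
Both $\Delta x$ and $w$ vanish on $[-\delta,0]$. The coefficients of (\ref{pair}) satisfy
\begin{equation}\label{lip}
|\Delta(b-\theta k)|+|\Delta\sigma|+|\Delta\theta|+|\Delta\gamma|_\nu+|\Delta(\rho k)|\le K|\Delta S|.
\end{equation}
Indeed, the first four have bounded derivatives in $z$, by Hypotheses \ref{H1} and \ref{H3}(i). For the last, $k$ vanishes along $x$, so $\Delta(\rho k)=\Delta k+\Delta\rho\,\Delta k$, and $|\Delta k|\le K\min(1,|\Delta x|)$.

\begin{lemma}\label{est}
Under Hypotheses \ref{H1} and \ref{H3}(i),
\[
\sup_{0\le t\le T}\bE\big[|\Delta x(t)|^2+|\Delta\rho(t)|^2\big]\le K\va^2,
\qquad\bE\int_0^T|\Delta S(t)|^2dt\le K\va^2.
\]
\end{lemma}

\noindent{\em Proof:} Let $\tau_m$ be the first time at which $|\Delta x|+|\Delta\rho|\ge m$, and put
\[
f_m(t)=\bE\big[(|\Delta x(t)|^2+|\Delta\rho(t)|^2)1_{\{t<\tau_m\}}\big]\le m^2.
\]
By (\ref{pair}), (\ref{lip}) and the It\^o isometry,
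\[
f_m(t)\le K\,\bE\int_0^t|\Delta S(s)|^21_{\{s<\tau_m\}}ds\le K\int_0^tf_m(s)ds+K\va^2,
\]
with $K$ independent of $m$. In the second step the delayed term is absorbed by shifting time, since $s<\tau_m$ implies $s-\delta<\tau_m$. Gronwall's inequality gives $f_m\le K\va^2$. Letting $m\to\infty$ proves the first bound, which implies the second. \hfill$\Box$

\medskip
\noindent{\em Proof of Theorem \ref{main}:} The ordinary Hamiltonian of (\ref{pair}) is
\[
\HH(t,z,\rho)=(b-\theta k)q+\sigma r+\theta\bar r+\langle\gamma,\alpha\rangle_\nu+\rho k\tilde Q+\rho\ell,
\]
with the coefficients evaluated at $(t,z)$. Because $k$ vanishes at $x(t)$, its gradient at $(X(t),1)$ is
\[
\nabla\HH(t)=\big(\cH_x(t),\cH_{x'}(t),\cH_u(t),\cH_{u'}(t),\ell(t)\big).
\]
Likewise, the gradient of $\rho\varphi(x)$ at $(x(T),1)$ is $(q(T),P(T))$. Denote the two Taylor remainders by
\[
R(t)=\Delta\HH(t)-\nabla\HH(t)\cdot\Delta S(t),\qquad
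R_*=\Delta(\rho\varphi)-q(T)\Delta x(T)-P(T)\Delta\rho(T).
\]

\smallskip
\noindent{\em Step 1: the cost difference.} The processes $q,P,\Delta x,\Delta\rho$ have square-integrable drifts and martingale integrands, by (\ref{lip}) and Lemma \ref{est}. We may therefore take expectations in It\^o's product rule for $q\Delta x+P\Delta\rho$:
\begin{multline*}
\bE\big[q(T)\Delta x(T)+P(T)\Delta\rho(T)\big]\\
=\bE\int_0^T\Big(\Delta\HH-\Delta(\rho\ell)-\big(\cH_x(t)+\cH_{x'}(t+\delta)\big)\Delta x(t)-\ell(t)\Delta\rho(t)\Big)dt.
\end{multline*}
The conditioning in (\ref{q}) has been dropped because $\Delta x(t)$ is $\cF_t$-measurable.

Insert $\Delta\HH=R+\nabla\HH\cdot\Delta S$. The terms in $\cH_x$ and $\ell(t)\Delta\rho$ cancel at once. Those in $\cH_{x'}$ cancel after a time shift, because $\Delta x=0$ before $0$ and $\cH_{x'}=0$ after $T$. The same shift turns $\cH_{u'}(t)w(t-\delta)$ into $\cH_{u'}(t+\delta)w(t)$. Let $\Lambda$ be a $\cG_t$-predictable version of
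\[
\Lambda(t)=\bE\big[\cH_u(t)+\cH_{u'}(t+\delta)\,\big|\,\cG_t\big].
\]
Since $w(t)$ is $\cG_t$-measurable, the formula for $J$ in (\ref{pair}) now yields
\begin{equation}\label{id}
J(u^\va)-J(u)=\va\,\bE\int_0^T\Lambda(t)w(t)dt+\bE\int_0^TR(t)dt+\bE R_*.
\end{equation}

\smallskip
\noindent{\em Step 2: the remainders.} Let $\va$ run through $1,\frac12,\frac13,\dots$ and put $M=(\sum_\va|\Delta S|^2)^{1/2}$. By Lemma \ref{est}, $M\in L^2(dt\otimes\bP)$. In particular $\Delta S\to0$ almost everywhere. As $\HH(t,\cdot)$ is differentiable, $R/|\Delta S|\to0$ almost everywhere, where $0/0=0$.

Hypotheses \ref{H2} and \ref{H3}(ii) give
\[
|\Delta(\rho\ell)|=\big|\Delta\ell+\ell(t,X^{u^\va})\Delta\rho\big|\le K(1+|X|+M)|\Delta S|.
\]
Together with (\ref{lip}), this shows that
\[
|R|/|\Delta S|\le K\big(1+|X|+M+|q|+|r|+|\bar r|+|\alpha|_\nu+|\tilde Q|\big).
\]
The right side is square integrable and does not depend on $\va$. By the Cauchy--Schwarz inequality and dominated convergence in $L^2(dt\otimes\bP)$,
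\[
\bE\int_0^T|R|\,dt\le\|\Delta S\|_2\,\big\|R/|\Delta S|\big\|_2=o(\va).
\]
The same argument in $L^2(\bP)$, with $\rho\varphi$ in place of $\HH$ and $(\Delta x(T),\Delta\rho(T))$ in place of $\Delta S$, gives $\bE|R_*|=o(\va)$. Since $J(u^\va)\le J(u)$, dividing (\ref{id}) by $\va$ and passing to the limit gives
\begin{equation}\label{int}
\bE\int_0^T\Lambda(t)(v(t)-u(t))dt\le0\qquad\text{for all }v\in\cU.
\end{equation}

\smallskip
\noindent{\em Step 3: the pointwise form.} Apply (\ref{int}) to the admissible control that equals $v$ where $\Lambda(v-u)>0$ and equals $u$ elsewhere. It follows that $\Lambda(v-u)\le0$ almost everywhere, which is (\ref{smp}). Now let $v$ run through the rational constants in $U$. An interior point of $U$ has such constants on both sides, so $\Lambda=0$ almost everywhere on the set where $u$ is interior. This is (\ref{smp1}). \hfill$\Box$

\begin{remark}\rm
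Higher moments of the state are not available under these hypotheses, or under those of \cite{ZLX}. If $b=\sigma=\theta=0$, $\xi=0$ and $\gamma=\gamma(\zeta)\in L^2(\nu)\setminus L^4(\nu)$, then $x(T)$ has an infinite fourth moment.
\end{remark}

\section{Three examples}

Each example satisfies all the hypotheses of \cite{ZLX}, including the bounded second derivatives and the H\"older condition in time. Each omits exactly one of the three amendments in Remark \ref{changes}.

\subsection{Example 1: the term $-\theta q$}

Take $T=1$, $U=[-2,2]$, $\xi=\eta=0$ and
\[
b=v,\quad\theta=1,\quad\sigma=\gamma=0,\quad h=\tanh x,\quad\ell=-v^2/2,\quad\varphi=x.
\]
Then $J(v)$ is the $\PP^v$-expectation of $\int_0^1(v-v^2/2)dt$, so the interior control $u=1$ is optimal. Equation (\ref{P}) gives $P(t)=x(t)+(1-t)/2$ and $\tilde Q=1$. Without the term $-\theta q$, equation (\ref{q}) gives
\[
q(t)=1+\bE\Big[\int_t^1\cosh^{-2}x(s)\,ds\,\Big|\,\cF_t\Big].
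\]
Thus $\cH_u(t)=q(t)-1>0$ for $t<1$, while $\cH_{u'}=0$, and (\ref{smp1}) fails. With the term restored, $\cH_x=h_x(1-q)$ and $q=1$, as the theorem requires.

\subsection{Example 2: the bound on $\theta h_x$}

Let $a(t)=\sqrt2\sin\pi t$ on $[0,1]$ and $a=0$ elsewhere, so that $\int a^2dt=1$. Take $T=6$, $\delta=3$, $U=\RR$, $\eta=0$, $\xi(t)=a(t+2)$ and
\[
b=v,\quad\sigma=a(t-3)\tanh v',\quad\theta=x',\quad\gamma=0,\quad h=-(t-5)^+\tanh x.
\]
The state is explicit up to time $5$. After that it solves a pathwise Lipschitz integral equation, so it is well defined. Put
\[
c(y)=\sqrt{1+y^2}-1,\qquad f(x,v)=\frac{v}{\sqrt{1+x^2}}-3\arsinh x.
\]
Choose a smooth $g\ge0$ with $g=0$ on $[-2,2]$ and $g=6$ outside $[-3,3]$. Let $\varphi=0$ and $\ell=\kappa a(t)\tanh v-p$, where $\kappa>0$ is chosen below and
\[
p(t,x,v)=c(v)1_{[0,2]}(t)+c(f(x,v))1_{(2,3]}(t)+g(x)1_{(5,6]}(t).
\]
Hypothesis \ref{H3}(ii) holds.

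A control used during $[0,1]$ can earn a reward, but it injects unobserved noise during $[3,4]$. During $[5,6]$ the drift $-\theta h$ amplifies this noise at a heavy-tailed rate, and the resulting penalty outweighs the reward. The expansion argument below is in the spirit of the lower bounds for control under communication constraints \cite{TaM}.

\medskip
\noindent{\em A control with $J(u)=0$.} Let $G=\int_1^2a(t-1)dY(t)$, which is standard normal under $\PP$. Take $u=0$ on $(0,2]$. Then $\sigma$ vanishes, $x=0$ on $[0,1]$, and $x(2)=G$. On $(2,3]$ choose $u$ so that $f(x,u)=0$; this gives $x(t)=\sinh(e^{3(t-2)}\arsinh G)$. On $(3,4]$ take $u=-x(3)$, so that $x(4)=0$. The suprema of $|x|$ and $|u|$ over $[0,4]$ have moments of all orders.

On $(4,6]$, where $\theta(t)=x(t-3)$ is $\cG_4$-measurable, use the feedback $u=\theta h-5\theta^2\tan x$. Then
\[
dx=-5\theta^2\tan x\,dt+\theta\,dY
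\]
as long as $|x|<\pi/2$. By It\^o's formula, $V=\cos^{-8}x$ has drift
\[
4\theta^2(1-\tan^2x)V\le64\theta^2.
\]
Stopping and Fatou's lemma show that $x$ does not reach $\pm\pi/2$ and that
\[
\EE[\tan^8x(t)\,|\,\cG_4]\le1+64\int_4^6\theta(s)^2ds.
\]
Hence $u\in\cU$.

Along $u$ we have $\ell=\ell_x=0$. So $J(u)=0$, and the zero processes solve the adjoint equations, with or without the term $-\theta q$. Consequently
\[
\cH_u(t)+\cH_{u'}(t+3)=\kappa a(t)>0,\qquad0<t<1,
\]
and (\ref{smp1}) fails. It remains to show that $u$ is optimal.

\medskip
\noindent{\em Every control has $J(v)\le0$.} Fix $v\in\cU$, write $x$ for its state, and put
\[
L=\int_0^6p(t,x(t),v(t))dt,\qquad
s=\Big(\int_0^1a(t)^2\tanh^2v(t)\,dt\Big)^{1/2}\le1.
\]
Work under $\PP$ and condition on the whole path of $Y$. This determines $v$, and also $x$ on $[0,3]$. The variable $x(5)$ is then Gaussian with variance $s^2$. The path of $x$ on $[5,6]$, and hence $L$, is a function of $x(5)$.

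Suppose that $G\ge m$ and that two distinct values of $x(5)$ both give $L<1$. Since $c(y)\ge|y|-1$, we have $\int_0^2|v|dt\le3$ and $\int_2^3|f|dt\le2$. Thus $x(2)\ge m-3$. On $[2,3]$ the function $y=\arsinh x$ satisfies $\dot y=3y+f$, so
\[
y(t)\ge e^{3(t-2)}\big(\arsinh(m-3)-2\big).
\]
As $e^{3/2}>3$, there is an absolute constant $m_0>0$ such that, for $m\ge m_0$, we have $x\ge0$ on $[2,3]$ and $x\ge m^3$ on $[5/2,3]$.

Assume $m\ge m_0$, and let $x_1,x_2$ be the two paths on $[5,6]$. Their difference $D$ satisfies
\[
\dot D(t)=(t-5)\,x(t-3)\big(\tanh x_1(t)-\tanh x_2(t)\big),
\]
so $|D|$ is nondecreasing. Each path spends time less than $1/6$ outside $[-3,3]$. The times in $[11/2,6]$ at which both lie in $[-3,3]$ therefore have measure at least $1/6$. At those times $\log|D|$ grows at rate at least $m^3/(2\cosh^23)$, and at the last of them $|D|\le6$. Hence
\[
|D(5)|\le6e^{-c_0m^3},\qquad c_0=1/(12\cosh^23).
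\]

On $\{s>0\}$ choose the $\cG_1$-measurable level $m=m_0+(c_0^{-1}\log(6/s))^{1/3}$. If $G\ge m$, the values of $x(5)$ that give $L<1$ lie in an interval of length $s$. Such an interval has conditional probability less than $1/2$. Moreover, $G$ is independent of $\cG_1$, its tail at $m$ is at least a constant times $e^{-m^2}$, and $m^2\le K+\frac12\log(1/s)$. Thus, for an absolute constant $c_1>0$,
\[
\PP(L\ge1\,|\,\cG_1)\ge\tfrac12\,\PP(G\ge m\,|\,\cG_1)\ge c_1\sqrt s.
\]
The bound $\PP(L\ge1\,|\,\cG_1)\ge c_1\sqrt s$ is trivial on $\{s=0\}$.

Finally, $Z^v=1$ on $[0,5]$ and $\int_0^6h^2dt\le1$, so $\EE[Z^v(6)^{-1}\,|\,\cG_1]\le e$. The conditional Cauchy--Schwarz inequality gives
\[
c_1^2s\le\PP(L\ge1\,|\,\cG_1)^2\le e\,\EE[Z^v(6)L\,|\,\cG_1].
\]
Since $\int_0^1a\tanh v\,dt\le s$, we obtain $J(v)\le(\kappa-c_1^2/e)\EE s$. With $\kappa=c_1^2/e$, the control $u$ is optimal.

\subsection{Example 3: the derivatives of the cost}

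Take $T=1$, $U=[0,1/2]$ and $\xi=\eta=0$. Let $\nu$ be a unit point mass, and let
\[
b=1+v,\quad\gamma=1,\quad\sigma=\theta=h=0,\quad\ell=v.
\]
Then $x(1)=N_1+s$, where $s=\int_0^1v\,dt\in[0,1/2]$. The Poisson variable $N_1$ is independent of $s$, and $\PP(N_1=n)=p_n=e^{-1}/n!$. Choose a smooth $\varphi:\RR\to[-2,0]$ that vanishes near each integer and equals $-2$ on $[n+p_{n+1},n+1/2]$ for every $n\ge0$.

If $s>0$, let $n\ge0$ be the least integer with $p_{n+1}\le s$. Then $s\le2p_n$, so
\[
s+\EE[\varphi(N_1+s)\,|\,s]\le s-2p_n\le0.
\]
The left side vanishes when $s=0$, so $u=0$ is optimal. Along $u$, the quantities $\ell$, $\ell_x$, $\varphi$ and $\varphi_x$ vanish, and so do the adjoint processes. Hence $\cH_u=1$ and $\cH_{u'}=0$, and (\ref{smp}) fails for $v=1/2$.

\begin{thebibliography}{99}

\bibitem{Ben} A. Bensoussan, {\em Stochastic Control of Partially Observable Systems}, Cambridge University Press, 1992.

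\bibitem{CW} L. Chen and Z. Wu, Maximum principle for the stochastic optimal control problem with delay and application, {\em Automatica}, 46, 1074--1080, 2010.

\bibitem{JS} J. Jacod and A. N. Shiryaev, {\em Limit Theorems for Stochastic Processes}, 2nd ed., Springer, 2003.

\bibitem{Meng} Q. Meng, Optimal control of forward-backward stochastic differential system of jump diffusion with observation noise: stochastic maximum principle, arXiv:1708.07751, 2017.

\bibitem{MST} Q. Meng, Q. Shi and M. Tang, A revisit to optimal control of forward-backward stochastic differential system with observation noise, arXiv:1708.03008, 2017.

\bibitem{OSZ} B. {\O}ksendal, A. Sulem and T. Zhang, Optimal control of stochastic delay equations and time-advanced backward stochastic differential equations, {\em Adv. Appl. Probab.}, 43, 572--596, 2011.

\bibitem{PY} S. Peng and Z. Yang, Anticipated backward stochastic differential equations, {\em Ann. Probab.}, 37, 877--902, 2009.

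\bibitem{QYCZ} H. Qian, G. Yin, Y. Cao and G. Zhang, Maximum principles for partially observed controls of forward SPDEs and backward SDEs with jumps, arXiv:2603.01188, 2026.

\bibitem{TM} M. Tang and Q. Meng, Partially observed optimal control for mean-field SDEs, arXiv:1610.02587, 2016.

\bibitem{Tang} S. Tang, The maximum principle for partially observed optimal control of stochastic differential equations, {\em SIAM J. Control Optim.}, 36, 1596--1617, 1998.

\bibitem{TaM} S. Tatikonda and S. Mitter, Control under communication constraints, {\em IEEE Trans. Automat. Control}, 49, 1056--1068, 2004.

\bibitem{WWX} G. Wang, Z. Wu and J. Xiong, Maximum principles for forward-backward stochastic control systems with correlated state and observation noises, {\em SIAM J. Control Optim.}, 51, 491--524, 2013.

\bibitem{XY} J. Xiong and Y. Yang, A stochastic maximum principle for partially observed jump-diffusion systems with state-dependent counting-process observations, arXiv:2606.10844, 2026.

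\bibitem{ZLX} S. Zhang, X. Li and J. Xiong, A stochastic maximum principle for partially observed stochastic control systems with delay, {\em Systems \& Control Letters}, 146, 104812, 2020. Our comments and numbering refer to the version arXiv:2010.07270.

\end{thebibliography}

\end{document}
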